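\documentclass[12pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\cf}{\mathrm{cf}}

\begin{document}
\title[Oracle power without variance estimation]{Oracle power without variance estimation: A sharp leave-five-out condition and the size-adjusted power of cross-fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tests of many restrictions compare a quadratic form in residuals with an estimate of its variance, and cross-fit estimates have been proposed to recover the power that the plug-in estimate loses. We determine how much power can be recovered when size is held fixed. Call a test exact if it has level $\alpha$ in every sample under independent symmetric errors with arbitrary scales. Consider $K\to\infty$ regressors with leverage bounded away from one. An exact test that asymptotically matches the known-variance oracle against every alternative exists if and only if deleting any $\lceil\log_2(1/\alpha)\rceil$ observations, five at the $5\%$ level, leaves a fraction of the information that is large relative to $K^{-1/2}$. We construct such a test, show that it remains asymptotically valid without symmetry, and compute the unavoidable loss in designs such as those with small groups. Against bounded drifts the plug-in test already has the oracle's limiting power, and we obtain the leading term of the size-adjusted gain from cross-fitting. Under homoskedastic normal errors the gain averages to zero over directions. In balanced designs with small leverage its average is negative whenever heteroskedasticity affects the variance of the statistic. We apply the results to specification tests, many linear restrictions, and many weak instruments.
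\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Series specification tests (Hong and White, 1995; Sun and Li, 2006), tests of many linear restrictions (Anatolyev and S{\o}lvsten, 2023), and the jackknife Anderson--Rubin test (Crudu et al., 2021; Mikusheva and Sun, 2022) share one structure. A quadratic form in the residuals is centered and then divided by an estimate of its standard deviation. Under heteroskedasticity the variance $V$ of the form depends on $n$ unknown error variances, and the natural benchmark for power is the oracle test that knows $V$.

Sunada, Matsushita and Otsu (2026), hereafter SMO, study what is lost by estimating $V$. Building on Mikusheva and Sun (2022), they show that the plug-in estimator is biased upward under alternatives, that a cross-fit estimator is much less affected, and that the plug-in statistic stays bounded as a departure carried by a few observations grows. Their theory compares the tests at a common critical value and leaves the comparison at equal size open. The distinction matters. In one of their simulation designs, size correction reduces the gain from cross-fitting from $14.1$ to $0.7$ percentage points. In another, with a concentrated departure, it reduces the gain only from $32.3$ to $27.0$. Two questions follow. Can any test have the oracle's power while controlling size under unrestricted heteroskedasticity? And what does cross-fitting gain once sizes are equal?

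We answer the first question with a necessary and sufficient condition. Call a test exact if it has level $\alpha$ in every sample for all independent symmetric errors. Let $K$ be the number of regressors, and let $\kappa_k$ be the smallest fraction of $\|X\beta\|^2$ that can remain after $k$ observations are deleted. An exact test whose power is asymptotically at least the oracle's, uniformly over all alternatives, exists if and only if
\[
\sqrt K\,\kappa_m\to\infty,\qquad m=\lceil\log_2(1/\alpha)\rceil .
\]
At the $5\%$ level this is a leave-five-out condition. If it holds with $m$ replaced by a smaller $k$, while $\sqrt K\kappa_{k+1}\to0$, the smallest possible worst-case loss of power tends to $1-2^k\alpha$. The saturation found by SMO thus has two sources. One is a defect of the plug-in statistic and can be removed without giving up finite-sample validity. The other is a limit on every valid test.

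The test that attains these bounds does not estimate $V$. It flips the signs of the residuals and uses their magnitudes to choose a statistic. When no observation stands out, the statistic is the quadratic form itself. When one does, the test asks whether a short chain of leave-out regressions predicts that observation too well for it to be noise. Without symmetry the test is asymptotically valid under the moment conditions of SMO.

For the second question, we first observe that the plug-in test already has the oracle's limiting power against bounded drifts, which are the drifts covered by the primitive conditions of SMO. Any gain there is of second order, and we compute it. It is proportional to the difference between the two biases minus a covariance term. The covariance term arises because cross-fitting also shrinks the variance estimate when the statistic is large under the null, and it can offset the whole reduction in bias. Under homoskedastic normal errors the two terms cancel on average over directions, in every design. In balanced designs with small leverage, cross-fitting lowers average power whenever heteroskedasticity has a first-order effect on $V$. With small groups and skewed errors it can lower power by an amount of order $K^{-1/4}$.

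Our first result is related to the literature on sign-based inference, including Lehmann and Stein (1949), Davidson and Flachaire (2008), Coudin and Dufour (2009), Cs\'aji et al.\ (2015), Boot and Ligtenberg (2023), and Halkiewicz (2026). That five signs cannot produce a two-sided $p$-value below $5\%$ is familiar from inference with few clusters (e.g., Canay et al., 2021), and Car\`e (2022) links the boundedness of sign-based confidence regions to excitation conditions on the regressors. Dobriban (2022) shows that sign-flip tests attain optimal detection rates in several models, and Lim et al.\ (2024) analyze a multiplier bootstrap for the jackknife Anderson--Rubin statistic. We know of no earlier characterization of the designs in which an exact test can match the oracle against all alternatives. Our construction borrows the treatment of nuisance parameters from Berger and Boos (1994), a counting argument for sign vectors from Odlyzko (1988), and the idea of a component activated only by concentrated departures from Fan et al.\ (2015).

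Our second result is closest to SMO, whose exact bias formulas enter our expansion. Their ranking at a common critical value resembles the inequality among the classical test statistics (Berndt and Savin, 1977), and our analysis plays the role that Rothenberg's (1984) size-adjusted expansions play there. The cancellation under normal errors is in the spirit of Pfanzagl (1979). Edgeworth expansions are available for kernel specification tests (Gao and Gijbels, 2008), but the difference we study can be far smaller than the leading Edgeworth term. We expand the difference directly, using integration by parts as in Malliavin calculus (Nualart, 2006).

Section \ref{sec:gen} states the general results and Section \ref{sec:app} gives three applications. Proofs are in the Appendix.

\section{General results}\label{sec:gen}

Consider
\[
y=W\beta_1+Z\beta_2+e,\qquad H_0:\beta_2=0,
\]
where $X=[W\ Z]$ is a nonrandom $n\times K$ matrix of rank $K$ and $W$ has a fixed number $p\ge0$ of columns. Let $P$ and $P_W$ be the projections onto $\col(X)$ and $\col(W)$, and let $M=I-P$. Write $h_i=P_{ii}$ and $w_i=(P_W)_{ii}$, with maxima $\bar h$ and $\bar w$. The restricted residual is
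\[
\hat u=(I-P_W)y=\Delta+e-P_We,\qquad \Delta=(I-P_W)Z\beta_2 ,
\]
and the drift $\Delta$ ranges over $\col(P-P_W)$.

Let $\Pi$ be either $P$ or $P-P_W$, and let $A=(a_{ij})$ be $\Pi$ with its diagonal set to zero. SMO use the first choice for specification testing and the second for many restrictions. With $\sigma_i^2=\E[e_i^2]$, the statistic and its leading null variance are
\[
Q_n=\hat u'A\hat u,\qquad V=2\sum_{i\ne j}a_{ij}^2\sigma_i^2\sigma_j^2 .
\]
The plug-in and cross-fit estimators $\hat V$ and $\hat V_{\cf}$ are the values at $u=\hat u$ of
\[
\hat V(u)=2\sum_{i\ne j}a_{ij}^2u_i^2u_j^2,\qquad
\hat V_{\cf}(u)=\sum_{i\ne j}c_{ij}\{u_i(Mu)_i\}\{u_j(Mu)_j\},
\]
where $c_{ij}=2a_{ij}^2/(M_{ii}M_{jj}+M_{ij}^2)$.

\textbf{Notation}. We fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $|\cdot|_q$ the $\ell^q$ norm of a vector, and $\|\cdot\|_q$ the $L^q$ norm of a random variable. We write $u\circ v$ for the coordinatewise product, $D_u=\operatorname{diag}(u)$, and $\Sigma=\operatorname{diag}(\sigma_i^2)$. The vector $s$ is uniform on $\{-1,1\}^n$ and independent of the data, and $\Pr_s$ is probability over $s$ alone. Positive constants $c$ and $C$ may change between lines.

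\begin{assumption}\label{as:design}
$K\to\infty$, $\bar h\le1-c_0$ for a constant $c_0>0$, and $\bar w\to0$.
\end{assumption}

We call the errors \emph{regular} if they are independent with mean zero, $\sigma_i^2\ge c_2$, and $\E[e_i^6]\le C_6$. The constants $0<c_2\le1$ and $C_6\ge15$ are fixed but arbitrary, so standard normal errors are regular. Regular errors need not be symmetric. Define
\[
N_n=\Delta'A\Delta=\sum_i(1-\Pi_{ii})\Delta_i^2,\qquad
\delta_n=\frac{N_n}{\sqrt V},\qquad
S_n=2\sum_{i\ne j}a_{ij}^2\Delta_i^2\Delta_j^2,
\]
and $t_n^2=\|\Delta\|^2+\sqrt K$. For regular errors $V\asymp K$ and $N_n+\sqrt V\asymp t_n^2$.

\begin{lem}\label{lem:first}
Suppose Assumption \ref{as:design} holds. Along any sequence of drifts and regular errors, $\zeta=e'Ae/\sqrt V$ converges in distribution to $N(0,1)$, and
\[
Q_n=N_n+\sqrt V\zeta+o_p(t_n^2),\qquad \hat V=V+S_n+o_p(t_n^4).
\]
\end{lem}

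The oracle test $\psi^{\mathrm{or}}=1\{Q_n>z\sqrt V\}$ therefore has power $\Phi(\delta_n-z)+o(1)$, uniformly. This tends to one when $\|\Delta\|^2/\sqrt K\to\infty$. It is consequently an asymptotic upper bound for the power obtained from any variance estimator that is consistent or too large when $\|\Delta\|^2=O(\sqrt K)$.

The plug-in test attains the bound whenever $S_n=o(t_n^4)$. Since
\[
S_n\le2|\Delta|_\infty^2\|\Delta\|^2\qquad\text{and}\qquad S_n\le2\max_{i,j}a_{ij}^2\,\|\Delta\|^4,
\]
this covers all bounded drifts, and all drifts if $\max_{i,j}|a_{ij}|\to0$. A first-order loss requires a departure concentrated on a few observations.

\subsection{The price of exactness}

A test is a measurable function $\psi:\mathbb R^n\to[0,1]$, which may depend on $X$. We call it \emph{exact} if $\E[\psi(W\beta_1+e)]\le\alpha$ for every $\beta_1$ and every $e$ whose coordinates are independent and symmetric about zero. No moments are required and the scales are unrestricted. Define
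\[
R_n(\psi)=\sup\bigl\{\E[\psi^{\mathrm{or}}]-\E[\psi]\bigr\},\qquad R_n^*=\inf_{\psi\text{ exact}}R_n(\psi),
\]
where the supremum is over all $(\beta_1,\beta_2)$ and all regular errors. The comparison with the oracle is made alternative by alternative, and includes local, distant, diffuse and concentrated departures.

For a set $I$ of observations, let $X_{-I}$ be $X$ without those rows, and put
\[
\kappa_k=\min_{|I|=k}\ \min_{\beta\ne0}\frac{\|X_{-I}\beta\|^2}{\|X\beta\|^2}=\min_{|I|=k}\lambda_{\min}(M_{II}).
\]
The sequence $\kappa_k$ is nonincreasing in $k$, and $\kappa_1\ge c_0$. The following theorem is our main result.

\begin{thm}\label{thm:price}
Suppose Assumption \ref{as:design} holds, and let $m=\lceil\log_2(1/\alpha)\rceil$.
\begin{enumerate}
\item[(i)] $R_n^*\to0$ if and only if $\sqrt K\kappa_m\to\infty$.
\item[(ii)] If $\sqrt K\kappa_k\to\infty$ and $\sqrt K\kappa_{k+1}\to0$ for some $1\le k<m$, then $R_n^*\to1-2^k\alpha$.
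\end{enumerate}
\end{thm}

The threshold has a simple explanation. The oracle begins to detect a departure when $\|\Delta\|^2$ is of order $\sqrt K$. All but a fraction $\kappa_m$ of this amount can be placed on $m$ observations. Their magnitudes are no evidence against the null, and their signs agree with the departure or its negative with null probability $2^{1-m}>\alpha$. The rest of the evidence must come from the remainder, whose squared length is of order $\sqrt K\kappa_m$. The sufficiency half of the theorem says that any diverging amount is enough, although the remainder may be far too small for the quadratic form to detect.

\begin{rem}
By the Woodbury identity, $M_{II}^{-1}=I+X_I(X_{-I}'X_{-I})^{-1}X_I'$. The condition in (i) therefore says that $x_i'(X_{-I}'X_{-I})^{-1}x_i=o(\sqrt K)$ uniformly over $|I|=m$ and $i\in I$, where $x_i'$ is the $i$th row of $X$. It involves the design only. $\blacksquare$
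\end{rem}

\begin{rem}
The lower bounds apply to two further classes of tests. The proof is unchanged if the worst-case size over symmetric errors is only $\alpha+o(1)$. It also covers any test whose null rejection probability equals $\alpha$ for all independent normal errors with variances in some open interval, however short. By completeness of $(e_1^2,\ldots,e_n^2)$, such a test averages to $\alpha$ over the sign changes of almost every vector, and the null distribution used in the proof is symmetric and has a density. $\blacksquare$
\end{rem}

\subsection{An exact test with oracle power}

Fix $1\le k\le m$ with $\kappa_k>0$, and set
\[
\lambda_n=(\sqrt K\kappa_k)^{1/2},\qquad \eta=2^{-3k/2-2},\qquad
\gamma_n=\frac\alpha2\max(\bar w,K^{-1})^{1/3},\qquad \alpha_n=\alpha-\gamma_n .
\]
We first define a test $\psi_0(u)$ of the hypothesis that a vector $u$ is pure noise. Call $u$ \emph{concentrated} if
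\[
\max_ih_iu_i^4>\lambda_n^{-1}\sum_jh_ju_j^4 .
\]
If $u$ is not concentrated, let
\[
\psi_0(u)=1\{p_Q(u)\le\alpha_n\},\qquad p_Q(u)=\Pr\nolimits_s\bigl(\|M(s\circ u)\|\le\|Mu\|\bigr).
\]
This is the sign-flip test based on $\sum_{i\ne j}P_{ij}u_iu_j$. Its reference distribution has the plug-in estimator as its variance, so a different statistic is needed for concentrated vectors.

Suppose that $u$ is concentrated, and let $i$ maximize $h_iu_i^4$. All ties are broken by the smallest index. For a set $T\not\ni i$ with $|T|<k$, let $f_T$ be the projection of the $i$th coordinate vector onto
\[
\{f:\ X'f=0,\ f_j=0\text{ for }j\in T\},
\]
scaled to unit length. Thus $f_T'u$ is the standardized residual of observation $i$ in the regression that omits $T$. The square of the $i$th coordinate of $f_T$ is a Schur complement:
\begin{equation}\label{eq:schur}
f_{T,i}^2=M_{ii}-M_{iT}M_{TT}^{-1}M_{Ti}\ge\kappa_k .
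\end{equation}
Start from $T=\emptyset$, and let $j$ maximize $|f_{T,j}u_j|$ over $j\ne i$. If
\begin{equation}\label{eq:go}
|f_{T,j}u_j|>\eta\|f_T\circ u\|
\end{equation}
and $|T|<k-1$, add $j$ to $T$ and repeat. Otherwise stop. Each step removes the observation that contributes most to the prediction of $u_i$. Taking the maximum over the sets visited, define
\[
G(u)=\max_T\frac{|f_T'u|}{\|f_T\circ u\|},\qquad p_G(u)=\Pr\nolimits_s\bigl(G(s\circ u)\le G(u)\bigr),
\]
and let
\[
\psi_0(u)=\min(1,2^k\alpha_n)\,1\{p_G(u)\le\max(\alpha_n,2^{-k})\}.
\]
For $\alpha=0.05$, $k=5$ and $n$ large, this simply rejects when $p_G(u)\le\alpha_n$.

Finally, write $u_b=y-Wb$ and define
\[
\psi_k(y)=\inf_{b\in\mathcal C}\psi_0(u_b),\qquad
\mathcal C=\Bigl\{b:\ \gamma_n\|P_Wu_b\|^2\le\sum_iw_iu_{b,i}^2\Bigr\}.
\]
The set $\mathcal C$ contains the restricted least-squares estimate. The function $\psi_k$ is semialgebraic and hence measurable. Without controls, $\psi_k(y)=\psi_0(y)$.

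\begin{thm}\label{thm:test}
The test $\psi_k$ is exact in every design with $\kappa_k>0$. If Assumption \ref{as:design} holds and $\sqrt K\kappa_k\to\infty$, then its null rejection probability is at most $\alpha+o(1)$ uniformly over regular errors, and
\[
\limsup_nR_n(\psi_k)\le\max(0,1-2^k\alpha).
\]
\end{thm}

The test is scale invariant and does not depend on $c_2$ or $C_6$. With $k=m$ it can be strictly better than the oracle. The proof shows that its power tends to one whenever $|\Delta|_\infty\ge ct_n$, which includes local alternatives against which the oracle's limiting power is below one.

\subsection{The size-adjusted gain from cross-fitting}

We now turn to bounded drifts. By Lemma \ref{lem:first}, the power of the plug-in test tends to one if $\|\Delta\|^2/\sqrt K\to\infty$. This includes every bounded drift for which the plug-in estimator is inconsistent, since its bias is then $O(\|\Delta\|^2)$. We therefore consider the local range.

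\begin{assumption}\label{as:second}
(i) $K\ge n^a$ for some $a>0$. (ii) The errors are independent with mean zero, $\E|e_i|^q\le C_q$ for every $q$, and $e_i$ has an absolutely continuous density whose Fisher information for location is at most $C$. (iii) $|\Delta|_\infty\le C$ and $\|\Delta\|^2\le C\sqrt K$.
\end{assumption}

Let the plug-in test reject when $Q_n>z_0\hat V^{1/2}$, and the cross-fit test when $Q_n>z_1\max(\hat V_{\cf},0)^{1/2}$. Choose $z_0$ and $z_1$ so that each rejects with probability exactly $\alpha$ when $\Delta=0$ and the errors are unchanged. This is the size correction used in the simulations of SMO. Let $\mathcal G_n$ be the power of the cross-fit test minus that of the plug-in test.

Three quantities determine $\mathcal G_n$. Let $\mu_{3i}$ and $k_{4i}$ be the third and fourth cumulants of $e_i$. The biases of $\hat V(\Delta+e)$ and $\hat V_{\cf}(\Delta+e)$ are (SMO, Lemma 2)
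\begin{align*}
B_n&=4\sum_{i\ne j}a_{ij}^2\Delta_i^2\sigma_j^2+S_n,\\
B_n^{\cf}&=\sum_{i\ne j}c_{ij}\{\Delta_i\Delta_j(M\Sigma M)_{ij}+2\Delta_iM_{ij}M_{jj}\mu_{3j}\}.
\end{align*}
The third is the null covariance $\Gamma_n=\operatorname{Cov}(\hat V(e)-\hat V_{\cf}(e),\,e'Ae)$. With $\Omega=\Sigma A\Sigma$, it equals
\begin{multline}\label{eq:Gamma}
\Gamma_n=-\sum_{i\ne j}c_{ij}\bigl\{4(M\Omega)_{ii}M_{jj}\sigma_j^2+2\Omega_{ij}(M\Sigma M)_{ij}\\
+4(M\Omega)_{ji}M_{ij}\sigma_j^2+4a_{ij}M_{ii}M_{ij}k_{4i}\sigma_j^2\bigr\}.
\end{multline}

\begin{thm}\label{thm:second}
Under Assumptions \ref{as:design} and \ref{as:second}, $z_0$ and $z_1$ exist for large $n$, and
\begin{equation}\label{eq:gain}
\mathcal G_n=\frac{z\varphi(z-\delta_n)}{2V}\Bigl\{B_n-B_n^{\cf}-\frac{N_n}{V}\Gamma_n\Bigr\}
+o\Bigl(\frac{\bar h}{\sqrt K}+\frac{|B_n^{\cf}|}{V}\Bigr).
\end{equation}
\end{thm}

The ratio $\Gamma_n/V$ is the slope in the null regression of $\hat V-\hat V_{\cf}$ on the numerator. A reduction in bias raises power only to the extent that it exceeds what this regression predicts from the shift $N_n$. The source of the slope is the identity
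\[
u_i(Mu)_i=M_{ii}u_i^2-u_i\sum_{j\ne i}P_{ij}u_j .
\]
Cross-fitting subtracts each observation's share of the numerator from its variance proxy. It does so under the null as well, and the critical value must adjust.

\begin{cor}\label{cor:zero}
Suppose Assumptions \ref{as:design} and \ref{as:second}(i) hold and the errors are i.i.d.\ normal. The average of $\mathcal G_n$ over a centered sphere in $\col(P-P_W)$ with squared radius $O(\sqrt K)$ is $o(\bar h/\sqrt K)$.
\end{cor}

\begin{rem}
Our results take the number of controls to be fixed, as SMO do, and the drift to lie in the span of the regressors. They do not cover the overidentification statistic with an estimated structural coefficient. The constants $\lambda_n$, $\eta$ and $\gamma_n$ were chosen for the proofs, and we report no simulations. Exactness holds for any positive $\lambda_n$ and $\eta$ and any $\gamma_n\in(0,\alpha)$. $\blacksquare$
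\end{rem}

\section{Applications}\label{sec:app}

\subsection{Specification testing}\label{sub:spec}

Let $W$ contain the regressors of the linear specification, let $X$ be a series basis that spans them, and take $\Pi=P$. We condition on the covariates. The growth condition of SMO implies $\bar hK\to0$ in probability, and we need only $\bar h\sqrt K\to0$.

Since $\kappa_m\ge1-m\bar h$, exactness costs no power in this problem. Since $|a_{ij}|\le\bar h$, the plug-in test also matches the oracle against all departures in the span of the basis. The effect of cross-fitting is entirely of second order. Let $d_i=\sum_{j\ne i}P_{ij}^2\sigma_j^2$, which is approximately the leverage of observation $i$ times a local average of the error variances. Let $\bar\sigma^2=n^{-1}\sum_i\sigma_i^2$ and $\nu_n=V/(2K\bar\sigma^4)$.

\begin{prop}\label{prop:spec}
Suppose Assumptions \ref{as:design} and \ref{as:second} hold, $\Pi=P$, $\bar h\sqrt K\to0$, and $\Delta\ne0$. Then
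\begin{equation}\label{eq:spec}
\mathcal G_n=\frac{2z\delta_n\varphi(z-\delta_n)}{\sqrt V}
\left\{\frac{\sum_id_i\Delta_i^2}{\sum_i\Delta_i^2}-\frac{\sum_id_i^2\sigma_i^2}{\sum_id_i\sigma_i^2}\right\}+o\Bigl(\frac{\bar h}{\sqrt K}\Bigr).
\end{equation}
Suppose also that $\max_i|nh_i/K-1|\to0$. Then $\nu_n\ge1-o(1)$, and for fixed $\delta>0$ the average of $\mathcal G_n$ over the sphere $\|\Delta\|^2=\delta\sqrt V$ is at most
\[
-z\delta\varphi(z-\delta)\,\frac{\sqrt{2K}}{n}\,\frac{\nu_n-1}{\sqrt{\nu_n}}+o\Bigl(\frac{\sqrt K}{n}\Bigr).
\]
\end{prop}

By \eqref{eq:spec}, cross-fitting moves power toward departures located where $d_i$ is large and away from those located where it is small. With equal leverages it favors the noisy observations, which is the reverse of efficient weighting. The number $\nu_n$ is the ratio of $V$ to its leading homoskedastic value. In such designs, cross-fitting thus lowers average power whenever $\nu_n$ stays above one, that is, whenever a heteroskedasticity-robust variance estimator is needed.

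Table 2 of SMO is consistent with a loss, although it is not size corrected. At $K=20$ the plug-in and cross-fit tests reject at rates of $3.6\%$ and $6.1\%$ under the null, and $46.8\%$ and $49.9\%$ at an intermediate alternative. On the probit scale the gap falls from $0.25$ to $0.08$. This comparison is informal.

\subsection{Testing many linear restrictions}\label{sub:F}

Let $X$ span the indicators of $K$ groups. We test that the group means are all zero ($p=0$) or all equal ($W$ is a constant).

\begin{prop}\label{prop:group}
Let $K\to\infty$ and let $J\ge2$ be fixed.
\begin{enumerate}
\item[(i)] If the smallest group has $J$ observations, then $R_n^*\to\max(0,1-2^{J-1}\alpha)$.
\item[(ii)] Suppose that $p=0$, every group has $J$ observations, Assumption \ref{as:second} holds, and the errors are i.i.d.\ with variance one and cumulants $\mu_3$ and $k_4$. If $\theta_g$ is the mean of group $g$, then
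\[
\mathcal G_n=\frac{z\varphi(z-\delta_n)}{2K}\sum_{g=1}^K\Bigl\{\theta_g^4+\frac{2(J-1)}{(J-1)^2+1}\bigl(\mu_3\theta_g-k_4\theta_g^2\bigr)\Bigr\}
\]
up to an error $o(K^{-1/2}+K^{-1}|\mu_3\sum_g\theta_g|)$.
\end{enumerate}
\end{prop}

At the $5\%$ level, the limit in (i) is $0.9$, $0.8$, $0.6$ and $0.2$ for $J=2,3,4,5$, and zero for $J\ge6$. Neither studentized test is exact, even for large $J$. To see this, take $p=0$, let three errors in one group be random signs, and let the others vanish. With probability $1/4$ the three signs agree. Then $Q_n=\sqrt3\,\hat V^{1/2}$ and $\hat V_{\cf}\le\hat V$, so both tests reject at the normal $5\%$ critical value.

Part (ii) separates three effects. The quartic term favors cross-fitting and grows as the departure concentrates, which is the pattern in Table 4 of SMO. Positive excess kurtosis works against cross-fitting. For symmetric errors with $k_4>0$, such as logistic errors, the leading term is negative in every direction with $\max_g|\theta_g|\to0$. Skewness can have a larger effect than either. If all $\theta_g$ equal $\pm cK^{-1/4}$, with sign opposite to that of $\mu_3$, cross-fitting loses power of order $K^{-1/4}$.

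\subsection{Many weak instruments}\label{sub:iv}

Let $Y_i=x_i\theta+\epsilon_i$ and $x_i=z_i'\pi+v_i$, with $K$ nonrandom instruments. To test $\theta=\theta_0$, take $X=Z$, $p=0$ and $y=Y-x\theta_0$. Then $Q_n$ is the numerator of the jackknife Anderson--Rubin statistic.

\begin{prop}\label{prop:iv}
Suppose the instruments satisfy Assumption \ref{as:design}, $\kappa_m>0$, and $\sqrt K\kappa_m\to\infty$. If the $\epsilon_i$ are independent and symmetric, $\psi_m$ has level $\alpha$ in every sample, whatever the first stage. If the $(\epsilon_i,v_i)$ are independent with mean zero, bounded sixth moments and covariance matrices with eigenvalues bounded away from zero, then $\psi_m$ has asymptotic level $\alpha$, and its power is at least that of the oracle jackknife test minus $o(1)$, uniformly over $(\theta,\pi)\in\mathbb R^{1+K}$.
\end{prop}

In a judge design at the $5\%$ level, the condition says that every judge hears at least six cases.

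\appendix

\section{Proofs for Section \ref{sec:gen}}

Because $\Pi$ is a projection with $\Pi_{ii}\le h_i\le1-c_0$,
\begin{equation}\label{eq:A}
\|A\|\le1,\quad \sum_ja_{ij}^2\le h_i,\quad |a_{ij}|\le\sqrt{h_ih_j},\quad c_0(K-p)\le\sum_{i,j}a_{ij}^2\le K .
\end{equation}
We use the following consequence of de Jong (1987, Theorem 5.2). Let $x$ have independent coordinates with mean zero, variance one and bounded fourth moments, and let $H$ be symmetric with zero diagonal. If $\|H\|/\|H\|_F\to0$, then $x'Hx/(\sqrt2\|H\|_F)$ converges in distribution to $N(0,1)$. Uniform statements are proved by considering an arbitrary sequence of parameters and error distributions.

\subsection{Proof of Lemma \ref{lem:first}}

The limit of $\zeta$ follows from \eqref{eq:A} with $H=\Sigma^{1/2}A\Sigma^{1/2}$. Put $g=P_We$. This is a sum of $p$ nonrandom unit vectors with coefficients bounded in $L^4$, so
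\begin{equation}\label{eq:Qrem}
\|Q_n-N_n-e'Ae\|_2=\|2\Delta'A(e-g)-2g'Ae+g'Ag\|_2=O(1+\|\Delta\|).
\end{equation}

Next, $\hat V=2\|D_{\hat u}AD_{\hat u}\|_F^2$. For any vectors $x$ and $v$ we have $\|D_xAD_v\|_F\le\|x\|\|v\|$. By H\"older's inequality,
\[
\|D_xAD_e\|_F^2\le\|x\|^2\max_i\sum_ja_{ij}^2e_j^2\le\|x\|^2\Bigl(\sum_jh_je_j^6\Bigr)^{1/3}=\|x\|^2O_p(K^{1/3}).
\]
Since $t_n\ge K^{1/4}$, it follows that $D_{\hat u}AD_{\hat u}=D_eAD_e+D_\Delta AD_\Delta+o_p(t_n^2)$ in Frobenius norm. The inner product of the two leading matrices has mean zero and variance $O(\|\Delta\|^4)$. Finally, $\hat V(e)$ has mean $V$ and variance $O(K)$ by \eqref{eq:A}. Hence $\hat V=V+S_n+o_p(t_n^4)$.

\subsection{Proof of Theorem \ref{thm:price}}

The upper bounds follow from Theorem \ref{thm:test}. Taking $\beta_2=0$ and normal errors shows that $\liminf_nR_n^*\ge0$. For the other lower bounds, let $d\le m$, so that $2^{d-1}\alpha<1$. Choose a set $I$ of size $d$ and a unit vector $v$ supported on $I$ with $\|Mv\|^2=\kappa_d$.

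Let $\psi$ be exact and $t>0$. The sum of $t(s\circ v)$ and an independent $N(0,I_n)$ vector has independent symmetric coordinates. Its distribution is a mixture that gives weight at least $2^{-d}$ to each of $N(tv,I_n)$ and $N(-tv,I_n)$. After replacing $v$ by $-v$ if necessary, $\psi$ therefore rejects with probability at most $2^{d-1}\alpha$ under $N(tv,I_n)$. Since $\|tv-tPv\|=t\sqrt{\kappa_d}$, the Neyman--Pearson lemma bounds its rejection probability under $N(tPv,I_n)$ by
\[
\Phi\bigl(\Phi^{-1}(2^{d-1}\alpha)+t\sqrt{\kappa_d}\bigr).
\]

The distribution $N(tPv,I_n)$ belongs to the model and has regular errors. Its drift satisfies $\|\Delta\|^2\ge t^2(1-\kappa_d-d\bar w)$, and $V\le2K$. Take $t^2=\tau\sqrt K$. Along a subsequence on which $\sqrt K\kappa_d\to L<\infty$, we have $\delta_n\ge c_0\tau/2$ for large $n$, and so
\[
\liminf R_n^*\ge\Phi(c_0\tau/2-z)-\Phi\bigl(\Phi^{-1}(2^{d-1}\alpha)+\sqrt{L\tau}\bigr).
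\]
The right side is positive for large $\tau$. With $d=m$ this proves necessity in (i). With $d=k+1$, $L=0$ and $\tau\to\infty$, it gives the lower bound in (ii).

\subsection{Proof of Theorem \ref{thm:test}}

The two choices of $A$ differ by at most $\sqrt p$ in Frobenius norm, and the two values of $N_n$ by at most $\bar w\|\Delta\|^2$. The two values of $\delta_n$ thus agree up to a factor $1+o(1)$, and we may take $\Pi=P$. Write $Q(u)=u'Au$. Since $\|Mu\|^2=\sum_iM_{ii}u_i^2-Q(u)$, we have $p_Q(u)=\Pr_s(Q(s\circ u)\ge Q(u))$.

\subsubsection*{Step 1. Exactness}

Whether $u$ is concentrated, the index $i$, and the sets visited depend on $u$ only through $(|u_1|,\ldots,|u_n|)$. Given these magnitudes, $p_Q$ and $p_G$ are randomization $p$-values. Also $\min(1,2^k\alpha_n)\max(\alpha_n,2^{-k})=\alpha_n$. Hence $\E[\psi_0(e)]\le\alpha_n$ for independent symmetric errors. Given the magnitudes, $\|P_We\|^2$ has mean $\sum_iw_ie_i^2$, so under the null Markov's inequality gives $\Pr(\beta_1\notin\mathcal C)\le\gamma_n$. Since $\psi_k(y)\le\psi_0(e)$ when $\beta_1\in\mathcal C$, the test is exact.

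\subsubsection*{Step 2. A bound on the reference distribution}

We show that every concentrated $u$ satisfies
\begin{equation}\label{eq:small}
\Pr\nolimits_s\bigl(G(s\circ u)<\eta\bigr)\le2^{-k}.
\end{equation}

Suppose first that \eqref{eq:go} holds at every set visited. Then $k$ sets $T_0,\ldots,T_{k-1}$ are visited. Their maximizers $j_1,\ldots,j_k$ are distinct, and $T_l=\{j_1,\ldots,j_l\}$. Fix all signs other than $s_{j_1},\ldots,s_{j_k}$. The quantity $f_{T_l}'(s\circ u)$ does not involve $s_{j_1},\ldots,s_{j_l}$, and changing $s_{j_{l+1}}$ moves it by more than $2\eta\|f_{T_l}\circ u\|$. Going down from $l=k-1$ to $l=0$, we see that at most one of the $2^k$ sign patterns has $G(s\circ u)<\eta$.

Suppose instead that \eqref{eq:go} fails at a visited set $T$. Put $x=f_T\circ u/\|f_T\circ u\|$ and $v=\sum_{j\ne i}x_j^2$, so that $|x_j|\le\eta$ for $j\ne i$. It suffices to bound $\Pr_s(|s'x|<\eta)$. If $v\ge2^{-k-2}$, condition on $s_i$ and apply the Berry--Esseen inequality with constant $0.6$ (Shevtsova, 2010). The probability is at most
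\[
\frac{2\eta}{\sqrt{2\pi v}}+\frac{1.2\eta}{\sqrt v}\le\frac{2\eta}{\sqrt v}\le2^{-k}.
\]
If $v<2^{-k-2}$, then $|x_i|-\eta>1/2$, and Chebyshev's inequality gives the bound $4v<2^{-k}$. This proves \eqref{eq:small}. In particular,
\begin{equation}\label{eq:reject}
u\text{ concentrated and }G(u)<\eta\quad\Longrightarrow\quad\psi_0(u)=\min(1,2^k\alpha_n).
\end{equation}

\subsubsection*{Step 3. Concentrated residuals are well predicted}

Let the errors be regular and put $\mathcal M=\operatorname{span}(\Delta)+\col(W)$. This is a nonrandom subspace of $\col(X)$ of dimension at most $p+1$, and every $u_b$ has the form $\mu+e$ with $\mu\in\mathcal M$. We show that, with probability tending to one,
\begin{equation}\label{eq:good}
G(\mu+e)<\eta\quad\text{for every }\mu\in\mathcal M\text{ such that }\mu+e\text{ is concentrated}.
\end{equation}
The difficulty is that $i$ and $T$ are selected using the errors. We confine the selection to a small nonrandom family by the following fact. If $\mathcal V\subset\mathbb R^n$ is a subspace of dimension $d$, then
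\begin{equation}\label{eq:count}
\#\{j:\ |v_j|>\theta|v|_q\text{ for some }v\in\mathcal V\}\le d(d/\theta)^q .
\end{equation}
Indeed, by Auerbach's lemma $\mathcal V$ has a basis $v^1,\ldots,v^d$ with $|v^l|_q=1$ in which the coefficients of each $v$ are at most $|v|_q$ in absolute value. Any $j$ counted in \eqref{eq:count} has $|v_j^l|>\theta/d$ for some $l$.

Write $|u|_h^4=\sum_ih_iu_i^4$. By the weak law of large numbers, $\sum_ih_ie_i^2\ge cK$ and $|e|_h^4\le CK$ with probability tending to one. The projection of $(h_i^{1/2}e_i)_i$ on a nonrandom space of dimension at most $p+1$ has length $O_p(1)$, so also $\min_{\mu\in\mathcal M}\sum_ih_i(\mu_i+e_i)^2\ge cK$. For $u=\mu+e$, the Cauchy--Schwarz inequality now gives $|u|_h^4\ge cK$, and then $|\mu|_h\le|u|_h+|e|_h\le C|u|_h$. Since $\lambda_n\le K^{1/4}$,
\[
\max_ih_ie_i^4\le\Bigl(\sum_ih_ie_i^6\Bigr)^{2/3}=O_p(K^{2/3})=o_p(K/\lambda_n).
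\]
Thus, with probability tending to one, whenever $\mu+e$ is concentrated its selected index satisfies
\begin{equation}\label{eq:spike}
h_i\mu_i^4\ge c\lambda_n^{-1}\bigl(K+|\mu|_h^4\bigr).
\end{equation}
By \eqref{eq:count} with $q=4$, the index lies in a nonrandom set $I$ of size $O(\lambda_n)$. By \eqref{eq:schur} and \eqref{eq:spike}, $\|f_T\circ\mu\|\ge r$ for every admissible $T$, where $r^2=c\kappa_k\sqrt{K/\lambda_n}=c\lambda_n^{3/2}$.

For a pair $(i,T)$, let $J(i,T)$ be the set of $j\ne i$ such that $|f_{T,j}\mu_j|>(\eta/2)\|f_T\circ\mu\|$ for some $\mu\in\mathcal M$. Its size is bounded, by \eqref{eq:count} with $q=2$. Let $\mathcal T$ be the family of pairs obtained by starting from $(i,\emptyset)$ with $i\in I$ and adding an element of the current $J(i,T)$ to $T$ at most $k-1$ times. This family is nonrandom and has size $O(\lambda_n)$. Since each $f_T$ is a unit vector, Markov's inequality shows that
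\[
|f_T'e|\le\eta r/4\quad\text{and}\quad\|f_T\circ e\|\le\eta r/4\qquad\text{for all }(i,T)\in\mathcal T,
\]
except with probability $O(\lambda_n/r^2)=O(\lambda_n^{-1/2})$.

Work on these events, and let $u=\mu+e$ be concentrated. The first pair visited is in $\mathcal T$. If a visited pair is in $\mathcal T$, then $\|f_T\circ u\|\ge\frac34\|f_T\circ\mu\|$, and \eqref{eq:go} implies $|f_{T,j}\mu_j|>(\eta/2)\|f_T\circ\mu\|$. So the next pair is in $\mathcal T$ too. For every visited pair, $f_T'\mu=0$ gives $|f_T'u|\le\eta r/4<\eta\|f_T\circ u\|$. This proves \eqref{eq:good}.

\subsubsection*{Step 4. Asymptotic level}

A unit vector $v\in\col(X)$ has $v_i^2\le h_i$, so $\sum_ie_i^2v_i^2\le(\sum_ih_ie_i^6)^{1/3}$. Therefore
\[
\|D_eAD_e\|\le\|D_ePD_e\|=\|PD_e^2P\|=O_p(K^{1/3}).
\]
Also $2\|D_eAD_e\|_F^2=V\{1+o_p(1)\}$. Applying de Jong's theorem to $s$, conditionally on $e$, gives
\begin{equation}\label{eq:condclt}
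\sup_x\bigl|\Pr\nolimits_s\bigl(Q(s\circ e)\ge x\sqrt V\bigr)-\Phi(-x)\bigr|=o_p(1).
\end{equation}
Thus $p_Q(e)=\Phi(-\zeta)+o_p(1)$ is asymptotically uniform. By \eqref{eq:spike} at $\mu=0$, the vector $e$ is not concentrated with probability tending to one. If $p>0$, then $\|P_We\|=O_p(1)$ and $\sum_iw_ie_i^2\ge c$ with probability tending to one, so $\Pr(\beta_1\in\mathcal C)\to1$ under the null. Hence $\E[\psi_k]\le\alpha+o(1)$.

\subsubsection*{Step 5. Power}

For $b\in\mathcal C$ write $u_b=\Delta+g+e$ with $g\in\col(W)$. The definition of $\mathcal C$ gives
\[
\|g\|\le\|P_We\|+\gamma_n^{-1/2}\Bigl\{\Bigl(\sum_iw_ie_i^2\Bigr)^{1/2}+\bar w^{1/2}(\|\Delta\|+\|g\|)\Bigr\}.
\]
Since $\gamma_n^{-1}=O(K^{1/3})$ and $\bar w/\gamma_n\to0$, we have $\sup_{b\in\mathcal C}\|g\|=o_p(t_n)$. By passing to subsequences, it suffices to consider two cases.

Suppose that $|\Delta_i|\ge ct_n$ for some $i$. Then $h_i\ge c^2$, because $\Delta_i^2\le h_i\|\Delta\|^2$. With probability tending to one, every $b\in\mathcal C$ has $h_iu_{b,i}^4\ge ct_n^4$ and $|u_b|_h\le\|\Delta+g\|+|e|_h\le Ct_n$. As $\lambda_n\to\infty$, every such $u_b$ is concentrated. By \eqref{eq:reject} and \eqref{eq:good}, the power tends to $\min(1,2^k\alpha)$.

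Suppose instead that $|\Delta|_\infty=o(t_n)$, and put $A_s=D_sAD_s$. Under the joint distribution of $(e,s)$, the projections of $Ae$ and $A_se$ on $\mathcal M$ have length $O_p(1)$, and $\E[(\Delta'A_s\Delta)^2]=S_n=o(t_n^4)$. Hence, uniformly over $b\in\mathcal C$,
\[
Q(u_b)=Q(e)+N_n+o_p(t_n^2),\qquad Q(s\circ u_b)=Q(s\circ e)+o_p(t_n^2).
\]
Since $t_n^2\asymp N_n+\sqrt V$, \eqref{eq:condclt} yields, for each $\epsilon>0$,
\[
\sup_{b\in\mathcal C}p_Q(u_b)\le\Phi\bigl(-\zeta-(1-\epsilon)\delta_n+\epsilon\bigr)+o_p(1).
\]
Letting $\epsilon\downarrow0$ shows that this supremum is at most $\alpha_n$ with probability at least $\Phi(\delta_n-z)-o(1)$. Any $u_b$ that is concentrated is covered by \eqref{eq:reject} and \eqref{eq:good}. The power is therefore at least $\min(1,2^k\alpha)\Phi(\delta_n-z)-o(1)$.

In both cases the shortfall from the oracle is at most $\max(0,1-2^k\alpha)+o(1)$.

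\subsection{Proof of Theorem \ref{thm:second}}

Put
\[
\Theta(u)=\hat V(u)-\hat V_{\cf}(u),\qquad \rho_n=\bar h\sqrt K,\qquad \varepsilon_n=(\rho_n+|B_n^{\cf}|)/V .
\]
Then $\varepsilon_n\ge c/n$, since $\bar h\ge K/n$. Passing to a subsequence, assume $\delta_n\to\delta$. The bound on Fisher information bounds the densities above and the variances below.

\subsubsection*{Step 1. Polynomials in the errors}

For polynomials $F(e)$ of bounded degree and each $q\ge1$,
\begin{equation}\label{eq:poly}
\|F\|_q\asymp\|F\|_2,\qquad \E\|\nabla F\|^2\asymp\Var(F),
\end{equation}
with constants independent of $n$. These facts are standard, and we recall the argument. For polynomials in one error $e_i$, the $L^2$ norm is uniformly equivalent to the norm of the coefficient vector, because the moments and the density are bounded. So $\Var_i(F)\asymp\E_i[(\partial F/\partial e_i)^2]$, where the subscript denotes integration over $e_i$. The Hoeffding decomposition gives $\sum_i\E\Var_i(F)\asymp\Var(F)$, which proves the second relation.

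For the first, write $F-\E F=\sum_{i}\sum_{l\ge1}\pi_{il}(e_i)F_{il}(e_1,\ldots,e_{i-1})$, where the $\pi_{il}$ are the orthonormal polynomials of $e_i$ and the $F_{il}$ have lower degree than $F$. Burkholder's inequality and induction on the degree give $\|F-\E F\|_q^2\le C\sum_{i,l}\|F_{il}\|_q^2\le C\Var(F)$ for $q\ge2$. H\"older's inequality extends the equivalence to $q<2$.

\subsubsection*{Step 2. The variance of $\Theta(e)$}

Let $\mathsf C=(c_{ij})$ and $\mathsf C^0=(2a_{ij}^2)$. Both matrices are symmetric with nonnegative entries, and their $i$th row sums are $O(h_i)$. Also $|c_{ij}-2a_{ij}^2|\le C\bar ha_{ij}^2$. With $x=e\circ Me$ and $x^0=e\circ e$,
\[
\nabla\Theta(e)=4e\circ(\mathsf C^0x^0-\mathsf Cx)+2(Pe)\circ\mathsf Cx+2P(e\circ\mathsf Cx).
\]
Since $x=x^0-e\circ Pe$ and $\|(Pe)_j\|_q\le C\bar h^{1/2}$, the $i$th coordinate of each of the first two terms has $L^2$ norm $O(h_i\bar h^{1/2})$. These terms contribute $O(\bar h\sum_ih_i^2)=O(\rho_n^2)$ to $\E\|\nabla\Theta\|^2$.

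In the third term we may replace $\mathsf Cx$ by $\mathsf C^0x^0$ at the same cost. We may then replace $\mathsf C^0x^0$ by its mean, because its $i$th coordinate has variance at most $C\sum_ja_{ij}^4\le C\bar h^2h_i$. What remains has mean square at most $C\sum_ih_i^3\le C\rho_n^2$. By \eqref{eq:poly}, $\sd\Theta(e)=O(\rho_n)$. Moreover $\E\Theta(e)=0$, since both estimators are unbiased at $u=e$.

\subsubsection*{Step 3. The drift and the estimated controls}

We show that, for a nonrandom vector $\ell$ with $\|\ell\|=O(\rho_n)$,
\begin{equation}\label{eq:Theta}
\bigl\|\Theta(\hat u)-\Theta(e)-(B_n-B_n^{\cf})-\ell'e\bigr\|_2=o(\rho_n).
\end{equation}
With $x=u\circ Mu$ and $\mathsf J=D_{Mu}+D_uM$,
\[
\nabla^2\hat V_{\cf}(u)=2\mathsf J'\mathsf C\mathsf J+2(D_{\mathsf Cx}M+MD_{\mathsf Cx}).
\]
The same formula holds for $\hat V$ with $(\mathsf C^0,I)$ in place of $(\mathsf C,M)$. Both Hessians thus have norm at most $C\bar h(|u|_\infty+|Mu|_\infty)^2$. Put $g=P_We$. The coordinates of $e$, $g$ and $Me$ have bounded moments of every order, $\Delta$ is bounded, and $K\ge n^a$. Therefore, for each $q$,
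\begin{equation}\label{eq:hess}
\Bigl\|\sup_{t,t'\in[0,1]}\|\nabla^2\Theta(e+t\Delta-t'g)\|\Bigr\|_q=O(\bar hK^{1/8}).
\end{equation}
By \eqref{eq:poly}, $\sd\{v'\nabla\Theta(e+t\Delta)\}\le C\bar hK^{1/8}\|v\|$ for every nonrandom $v$. Taking $v=\Delta$ and integrating over $t$ gives
\[
\sd\{\Theta(e+\Delta)-\Theta(e)\}=O(\bar hK^{3/8})=o(\rho_n).
\]
The mean of this difference is $B_n-B_n^{\cf}$. Next let $v$ run over an orthonormal basis of $\col(W)$. Taylor's theorem and \eqref{eq:hess} give
\[
\bigl\|\Theta(\hat u)-\Theta(e+\Delta)+g'\E\nabla\Theta(e+\Delta)\bigr\|_2=O(\bar hK^{1/8}).
\]
Finally, $\|\E\nabla\Theta(e+\Delta)\|\le C\sd\Theta(e+\Delta)=O(\rho_n)$. This proves \eqref{eq:Theta}.

The bias formulas and \eqref{eq:A} give $B_n=O(\rho_n)$ and
\begin{equation}\label{eq:Bcf}
|B_n^{\cf}|\le C\bar h^2\|\Delta\|^2+C\max_j|\mu_{3j}|\,\bar h^{3/2}\sqrt K\|\Delta\|=O(K^{3/4}).
\end{equation}
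The argument for \eqref{eq:Theta}, applied to $\hat V$ with $\sd\hat V(e)=O(\sqrt K)$, gives $\|\hat V-V\|_2=O(\sqrt K)$. Put $U_0=\hat V/V$ and $U_1=\hat V_{\cf}/V$. Together with \eqref{eq:Qrem} and \eqref{eq:poly}, we obtain for each $q$
\begin{equation}\label{eq:rates}
\|Q_n/\sqrt V-\zeta-\delta_n\|_q+\|U_0-1\|_q+\|U_1-1\|_q=O(K^{-1/4}).
\end{equation}

\subsubsection*{Step 4. Regression on the statistic}

Let $\xi=(U_0-U_1)/\varepsilon_n$, which is bounded in $L^2$. We show that, for bounded continuous $f$,
\begin{equation}\label{eq:reg}
\E[\xi f(\zeta)]=\frac1{V\varepsilon_n}\int\Bigl(B_n-B_n^{\cf}+\frac{\Gamma_n}{\sqrt V}\,x\Bigr)f(x)\varphi(x)\,dx+o(1).
\end{equation}
The variable $\zeta$ is asymptotically normal with bounded moments, and polynomials are dense in $L^2(\varphi)$. It therefore suffices to prove \eqref{eq:reg} for the Hermite polynomials $f=H_r$. The cases $r=0,1$ follow from \eqref{eq:Theta}, since $\E[(\ell'e)\zeta]=0$. It remains to show that $\E[\xi H_r(\zeta)]\to0$ for $r\ge2$.

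The operator $\mathcal L=\sum_i(I-\E_i)$ multiplies the Hoeffding component of order $l$ by $l$. The variable $\zeta$ is affine in $e_i$, with slope $L_i=2(Ae)_i/\sqrt V$ and $\|L_i\|_q\le C(h_i/K)^{1/2}$. Replacing $e_i$ by an independent copy and expanding $H_r$ gives
\[
\mathcal LH_r(\zeta)=H_r'(\zeta)\sum_ie_iL_i-\tfrac12H_r''(\zeta)\sum_i(e_i^2+\sigma_i^2)L_i^2+\text{remainder},
\]
where the remainder has $L^2$ norm $O(\sum_i(h_i/K)^{3/2})=o(1)$. The first sum equals $2\zeta$. The second has mean $4$, and its variance is $O(1/K)$ by the gradient bound in \eqref{eq:poly}. Since $xH_r'-H_r''=rH_r$, we obtain $\|(\mathcal L-2r)H_r(\zeta)\|_2\to0$. The spectrum of $\mathcal L$ consists of integers, so $H_r(\zeta)$ is within $o(1)$ of its Hoeffding component of order $2r$. A polynomial of degree four has no such component when $r\ge3$.

For $r=2$, the component of order four of $\Theta(e)$ is $\Theta_4=-\sum c_{ij}P_{ik}P_{jl}e_ie_je_ke_l$, the sum being over distinct indices. Hence
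\[
\E[\Theta_4\zeta^2]=-\frac8V\sum c_{ij}P_{ik}P_{jl}(\Omega_{ij}\Omega_{kl}+\Omega_{ik}\Omega_{jl}+\Omega_{il}\Omega_{jk}).
\]
The rows of $P$ and $\Omega$ have length $O(\bar h^{1/2})$, and $\Omega$ has zero diagonal and bounded norm. For fixed $(i,j)$, the sum over $(k,l)$ is therefore $O(\bar h^2c_{ij})$. So $\E[\Theta_4\zeta^2]=O(\bar h^2)=o(\rho_n)$, and \eqref{eq:reg} follows.

\subsubsection*{Step 5. Perturbing the rejection region}

Let $z_0,z_1$ be any sequences tending to $z$, and put $\omega=\varepsilon_n+|z_1-z_0|$. We show that the cross-fit rejection probability minus the plug-in one equals
\begin{equation}\label{eq:pert}
\varphi(z-\delta)\Bigl[\frac z{2V}\Bigl\{B_n-B_n^{\cf}+(z-\delta)\frac{\Gamma_n}{\sqrt V}\Bigr\}-(z_1-z_0)\Bigr]+o(\omega).
\end{equation}
Let $\varrho$ be smooth and compactly supported, with $\varrho(x)=\sqrt x$ on $[1/2,2]$. For $\tau\in[0,1]$ put
\[
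F_\tau=Q_n/\sqrt V-(1-\tau)z_0\varrho(U_0)-\tau z_1\varrho(U_1).
\]
By \eqref{eq:rates}, the two rejection regions agree with $\{F_0>0\}$ and $\{F_1>0\}$ outside an event of probability $o(1/n)$. We have $F_1-F_0=\omega Y$, where
\[
Y=\frac1\omega\Bigl\{z_0\varepsilon_n\xi\int_0^1\varrho'\bigl(U_1+t(U_0-U_1)\bigr)dt-(z_1-z_0)\varrho(U_1)\Bigr\}.
\]
Thus $\|Y-Y^*\|_2\to0$ for $Y^*=\{z\varepsilon_n\xi/2-(z_1-z_0)\}/\omega$.

Let $\partial=V^{-1/2}(Ae)'\nabla$. For a polynomial $F$ of bounded degree, $\partial F$ is a polynomial of no higher degree, and the Cauchy--Schwarz inequality and \eqref{eq:poly} give $\|\partial F\|_q\le C\sd(F)$. The variable $\partial\zeta=2\|Ae\|^2/V$ has mean at least some $c_1>0$ and variance $O(1/K)$. By \eqref{eq:rates}, both $\partial F_0$ and $\partial F_1$ exceed $c_1/2$ outside an event of probability $o(1/n)$. Let $\chi=\chi_0(\partial F_0)\chi_0(\partial F_1)$, where $\chi_0$ is a smooth nondecreasing function equal to zero below $c_1/4$ and one above $c_1/2$. Where $\chi\ne0$, we have $\partial F_\tau\ge c_1/4$ for all $\tau$.

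Let $l_i$ be the logarithmic derivative of the density of $e_i$, and put
\[
\Xi=V^{-1/2}\sum_{i\ne j}a_{ij}l_i(e_i)e_j .
\]
Then $\|\Xi\|_2=O(1)$, because $l_i(e_i)$ has mean zero and bounded variance. As $A$ has zero diagonal, integration by parts gives $\E[\partial F]=-\E[F\Xi]$ for smooth $F$ that, with its gradient, has polynomial growth. Put $R_\tau=\chi Y/\partial F_\tau$ and $\Lambda_\tau=-\partial R_\tau-R_\tau\Xi$. For smooth bounded $f$ with bounded derivative,
\begin{equation}\label{eq:ibp}
\E[\chi Yf'(F_\tau)]=\E[f(F_\tau)\Lambda_\tau].
\end{equation}
The variables $Y$, $\partial Y$, $\partial F_\tau$ and $\partial^2F_\tau$ are bounded in every $L^q$, so $\sup_\tau\|\Lambda_\tau\|_{3/2}=O(1)$. Integrate \eqref{eq:ibp} over $\tau$ and let $f$ increase to the indicator of $(0,\infty)$. This gives
\[
\E[\chi1\{F_1>0\}]-\E[\chi1\{F_0>0\}]=\omega\int_0^1\E[1\{F_\tau>0\}\Lambda_\tau]\,d\tau .
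\]

To evaluate the integrand, let $f_\theta$ be smooth and nondecreasing, equal to zero on $(-\infty,0]$ and one on $[\theta,\infty)$. Uniformly in $\tau$, $F_\tau=\zeta+\delta-z+o_p(1)$. By H\"older's inequality, replacing the indicator by $f_\theta(F_\tau)$ changes the integrand by at most $C\theta^{1/3}+o(1)$. By \eqref{eq:ibp}, the new integrand is $\E[Y^*f_\theta'(\zeta+\delta-z)]+o(1)$. Apply \eqref{eq:reg} and then let $\theta\downarrow0$. Since $f_\theta'$ is a probability density on $[0,\theta]$, we obtain \eqref{eq:pert}.

\subsubsection*{Step 6. Size adjustment}

Under the null, each rejection probability converges to $1-\Phi$ as a function of the critical value. For large $n$ it is also continuous, because by \eqref{eq:rates} $Q_n^2$ is not a multiple of either variance estimator, and a nonzero polynomial in $e$ vanishes with probability zero. Hence size-adjusted values $z_0,z_1$ exist and tend to $z$.

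Steps 3--5 apply under the null with the same $\varepsilon_n$, with $\delta=0$ and with both biases zero. There the difference \eqref{eq:pert} vanishes. Since $|\Gamma_n|\le\sqrt V\sd\Theta(e)=O(V^{3/2}\varepsilon_n)$, this forces $\omega=O(\varepsilon_n)$ and
\[
z_1-z_0=\frac{z^2\Gamma_n}{2V^{3/2}}+o(\varepsilon_n).
\]
Substituting in \eqref{eq:pert} under the alternative, and using $\delta_n=N_n/\sqrt V\to\delta$, gives \eqref{eq:gain}.

It remains to verify \eqref{eq:Gamma}. The monomials of $\hat V_{\cf}(e)$ with only even exponents sum to $\hat V(e)$. So $\Theta(e)$ contains only monomials of the types $e_i^3e_j$, $e_i^2e_je_k$ and $e_ie_je_ke_l$. Their covariances with $e'Ae$ depend only on $\Sigma$, except that $\E[e_i^3e_j\,e'Ae]=2a_{ij}\sigma_j^2(3\sigma_i^4+k_{4i})$. The cumulant produces the last term of \eqref{eq:Gamma}. The other three are the value for normal errors, obtained from Wick's formula and $\operatorname{Cov}\{(v'e)(x'e),e'Ae\}=2v'\Omega x$.

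\subsection{Proof of Corollary \ref{cor:zero}}

By scale invariance take $\Sigma=I$. Let $r$ be the radius and $H=\E\nabla^2\Theta(e)$. Every monomial of $\Theta$ has an odd exponent, so $H$ has zero diagonal. By \eqref{eq:hess}, $\|H\|=O(\bar hK^{1/8})$. Taylor's formula and Gaussian integration by parts give
\[
B_n-B_n^{\cf}=\tfrac12\Delta'H\Delta+S_n,\qquad \Gamma_n=\tr(AH)=\tr(\Pi H).
\]
The average of $\Delta\Delta'$ over the sphere is $r^2(P-P_W)/(K-p)$, and $\tr(\Pi A)=V/2$. Since $\Gamma_n=O(\bar hK)$, the averages of $\frac12\Delta'H\Delta$ and of $N_n\Gamma_n/V$ both equal $r^2\Gamma_n/\{2(K-p)\}+o(\rho_n)$.

Outside a subset of the sphere of measure at most $2n\exp(-cK^{1/4})$, we have $|\Delta|_\infty\le K^{-1/8}$. There $S_n=o(\rho_n)$, the expression in braces in \eqref{eq:gain} is $O(\rho_n)$, and by \eqref{eq:Bcf} the error in \eqref{eq:gain} is uniformly $o(\bar h/\sqrt K)$. The exceptional set is negligible in all these averages, since the integrands are polynomially bounded in $n$. Finally, the variance of $\delta_n$ over the sphere is $O(1/K)$, so $\varphi(z-\delta_n)$ may be replaced by a constant. The result follows.

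\section{Proofs for Section \ref{sec:app}}

\subsection{Proof of Proposition \ref{prop:spec}}

Since $|\Delta|_\infty^2\le\bar h\|\Delta\|^2\to0$, we have $B_n=4\sum_id_i\Delta_i^2+o(\rho_n)$. By \eqref{eq:Bcf}, $B_n^{\cf}=o(\rho_n)$. In \eqref{eq:Gamma},
\[
(M\Omega)_{ii}=-\sigma_i^2d_i,\qquad \sum_jc_{ij}M_{jj}\sigma_j^2=2d_i\{1+O(\bar h)\}.
\]
Each of the other three terms contains two off-diagonal factors of order $\bar h$. So $\Gamma_n=8\sum_id_i^2\sigma_i^2+O(\bar h^2K)$. With $V=2\sum_id_i\sigma_i^2$ and $N_n=\|\Delta\|^2\{1+O(\bar h)\}$, Theorem \ref{thm:second} gives \eqref{eq:spec}, uniformly over directions.

Now suppose the leverages are asymptotically equal. The average of the first ratio in \eqref{eq:spec} is
\[
\frac1{K-p}\sum_id_i(h_i-w_i)=\frac{K\bar\sigma^2}{n}\{1+o(1)\}.
\]
By the Cauchy--Schwarz inequality, the second ratio is at least
\[
\frac{\sum_id_i\sigma_i^2}{\sum_i\sigma_i^2}=\frac{V}{2n\bar\sigma^2}=\frac{K\bar\sigma^2}{n}\,\nu_n .
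\]
Substituting these and $\sqrt V=\bar\sigma^2\sqrt{2K\nu_n}$ gives the stated bound. Lastly, $P\Sigma P$ has rank $K$, so
\[
V/2=\tr\{(P\Sigma P)^2\}-O(\bar hK)\ge\{\tr(P\Sigma)\}^2/K-o(K)=K\bar\sigma^4\{1+o(1)\}.
\]

\subsection{Proof of Proposition \ref{prop:group}}

Here $\bar h=1/J$ and $\kappa_k=\max(0,1-k/J)$, so (i) follows from Theorem \ref{thm:price}.

For (ii), put $b=1-1/J$ and $c_J=2/\{(J-1)^2+1\}$. Within a group $a_{ij}=-M_{ij}=1/J$ and $c_{ij}=c_J$. Also $M_{ii}=b$ and $MA=-M/J$. With $\theta^{(r)}=\sum_g\theta_g^r$, the definitions give
\begin{gather*}
V=2Kb,\qquad N_n=(J-1)\theta^{(2)},\qquad B_n=4b\theta^{(2)}+2b\theta^{(4)},\\
B_n^{\cf}=-(J-1)c_J\bigl(\theta^{(2)}+2b\mu_3\theta^{(1)}\bigr),\qquad
\Gamma_n/V=4/J+c_J+2bc_Jk_4 .
\end{gather*}
Therefore
\[
B_n-B_n^{\cf}-N_n\Gamma_n/V=2b\bigl\{\theta^{(4)}+(J-1)c_J(\mu_3\theta^{(1)}-k_4\theta^{(2)})\bigr\},
\]
and Theorem \ref{thm:second} applies.

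\subsection{Proof of Proposition \ref{prop:iv}}

Under the null $y_i=\epsilon_i$, so the first claim is the exactness of $\psi_m$. In general $y_i=z_i'\pi(\theta-\theta_0)+\epsilon_i+(\theta-\theta_0)v_i$. After division by $\{1+(\theta-\theta_0)^2\}^{1/2}$, the errors are regular with constants that do not depend on $(\theta,\pi)$. Both $\psi_m$ and the oracle test are unchanged by this rescaling, so Theorem \ref{thm:test} gives the remaining claims.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anatolyev, S. and M. S{\o}lvsten (2023). Testing many restrictions under heteroskedasticity. \emph{Journal of Econometrics} 236, 105473.

Berger, R. L. and D. D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89, 1012--1016.

Berndt, E. R. and N. E. Savin (1977). Conflict among criteria for testing hypotheses in the multivariate linear regression model. \emph{Econometrica} 45, 1263--1277.

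Boot, T. and J. W. Ligtenberg (2023). Identification- and many moment-robust inference via invariant moment conditions. arXiv:2303.07822.

Canay, I. A., A. Santos and A. M. Shaikh (2021). The wild bootstrap with a ``small'' number of ``large'' clusters. \emph{Review of Economics and Statistics} 103, 346--363.

Car\`e, A. (2022). A simple condition for the boundedness of Sign-Perturbed-Sums (SPS) confidence regions. \emph{Automatica} 139, 110150.

Coudin, E. and J.-M. Dufour (2009). Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form. \emph{Econometrics Journal} 12, S19--S49.

Crudu, F., G. Mellace and Z. S\'andor (2021). Inference in instrumental variable models with heteroskedasticity and many instruments. \emph{Econometric Theory} 37, 281--310.

Cs\'aji, B. C., M. C. Campi and E. Weyer (2015). Sign-perturbed sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. \emph{IEEE Transactions on Signal Processing} 63, 169--181.

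Davidson, R. and E. Flachaire (2008). The wild bootstrap, tamed at last. \emph{Journal of Econometrics} 146, 162--169.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probability Theory and Related Fields} 75, 261--277.

Dobriban, E. (2022). Consistency of invariance-based randomization tests. \emph{Annals of Statistics} 50, 2443--2466.

Fan, J., Y. Liao and J. Yao (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83, 1497--1541.

Gao, J. and I. Gijbels (2008). Bandwidth selection in nonparametric kernel testing. \emph{Journal of the American Statistical Association} 103, 1584--1594.

Halkiewicz, S. M. S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.

Hong, Y. and H. White (1995). Consistent specification testing via nonparametric series regression. \emph{Econometrica} 63, 1133--1159.

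Lehmann, E. L. and C. Stein (1949). On the theory of some non-parametric hypotheses. \emph{Annals of Mathematical Statistics} 20, 28--45.

Lim, D., W. Wang and Y. Zhang (2024). A dimension-agnostic bootstrap Anderson--Rubin test for instrumental variable regressions. arXiv:2412.01603.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89, 2663--2686.

Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.

Odlyzko, A. M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. \emph{Journal of Combinatorial Theory, Series A} 47, 124--133.

Pfanzagl, J. (1979). First order efficiency implies second order efficiency. In \emph{Contributions to Statistics: Jaroslav H\'ajek Memorial Volume}, 167--196. Academia.

Rothenberg, T. J. (1984). Hypothesis testing in linear models when the error covariance matrix is nonscalar. \emph{Econometrica} 52, 827--842.

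Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. \emph{Doklady Mathematics} 82, 862--864.

Sun, Y. and Q. Li (2006). An alternative series based consistent model specification test. \emph{Economics Letters} 93, 37--44.

Sunada, K., Y. Matsushita and T. Otsu (2026). Power enhancement via cross-fit variance estimation: Applications to specification, overidentification, and many-restriction testing. arXiv:2610.06119.

\endgroup
\end{document}
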